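\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hQ}{\hat{Q}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\begin{document}

\title{A Necessary and Sufficient Condition for the Markov Lemma under Unified Typicality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov lemma for unified typicality is known to hold on countable alphabets when the self-information of $X$ given $Y=y$ has a second moment bounded uniformly in $y$. We find the exact condition. For a Markov chain $X-Y-Z$ with finite joint entropy, the lemma holds if and only if $H(X|Y=y)$ is at most a constant multiple of $1+\log(1/p(yz))$. Otherwise the failure probability, maximized over the typical pairs $(\by,\bz)$, tends to one for all tolerances. For the same chains, we characterize when this probability is $o(n^{-r})$, for each $r\ge0$, and when it is exponentially small. We also give a single-letter formula for the best exponent that can be guaranteed as the tolerance on $(\by,\bz)$ tends to zero. The formula is exact for all but at most countably many values of the tolerance on the triple.
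\end{abstract}

\section{Introduction}
Berger's Markov lemma \cite{Berger}, \cite[Lemma~15.8.1]{Cover} is a standard step in multiterminal achievability proofs. It says that if $X-Y-Z$ is a Markov chain, $(\by,\bz)$ is typical, and $\bX$ is obtained by sending $\by$ through the channel $p(x|y)$, then $(\bX,\by,\bz)$ is typical with high probability. The classical statement uses strong typicality and finite alphabets.

For countable alphabets, Ho and Yeung \cite{HoYeung} introduced unified typicality, which controls the empirical entropies as well as the empirical distribution. Ho \cite{Ho} proved the Markov lemma for this notion when the joint entropy is finite and
\begin{equation}\label{eq:Ho}
\sup_y\sum_x p(x|y)\bigl(\log p(x|y)\bigr)^2<\infty .
\end{equation}
That version, with the same hypothesis, was later used for common randomness generation \cite{Labidi}. Other extensions change the setting. Piantanida, Rey Vega and Hero \cite{PRH} give sufficient conditions and tail bounds for the joint typicality of descriptions of countable sources that need not be drawn from a product law. Mitran \cite{Mitran} proves a Markov lemma on Polish alphabets for a typicality based on weak convergence. Jeon \cite{Jeon} defines typicality by finite lists of integrable test functions. In his conditional typicality lemma, the list imposed on the given sequence is chosen to suit the desired conclusion, and the decay is exponential for bounded test functions.

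In this paper, we keep the setting of \cite{Ho} and determine exactly which finite-entropy Markov chains satisfy the lemma. No second moment is needed, and $H(X|Y=y)$ may be unbounded, but it must grow at most linearly in $\log(1/p(yz))$. In particular, \eqref{eq:Ho} cannot simply be deleted. We then characterize polynomial and exponential decay of the worst-case failure probability. Exponential decay occurs exactly when the same growth condition holds for a R\'enyi entropy of some order below one. The critical order also enters the exponent, which we identify outside an at most countable set of tolerances.

Section~\ref{se:UT} fixes the notation. The theorems are stated and illustrated in Section~\ref{se:ML}. Section~\ref{se:lemmas} collects the lemmas, and Sections~\ref{se:p1}--\ref{se:p3} prove the theorems. Logarithms are binary.

\section{Unified Typicality}\label{se:UT}
Let $P=P_{XYZ}$ be a distribution on a product $\calX\times\calY\times\calZ$ of countable alphabets. \emph{Throughout the paper, $H(P)<\infty$ and $X-Y-Z$}, that is, $p(xyz)=p(x|y)p(yz)$. The symbol $H(X|Y)$ refers to $P$.

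We abbreviate $(y,z)$ to $s$ and $(\by,\bz)$ to $\bs$, so that $p(x|s)=p(x|y)$. Let $\calS$ and $\Omega$ be the supports of $P_{YZ}$ and $P$. For a distribution $Q=\{q(xyz)\}$, put
\begin{equation}\label{eq:Delta}
\Delta(Q)=D(Q\|P)+\sum_T|H(Q_T)-H(P_T)|,
\end{equation}
where $T$ runs over the seven nonempty subsets of $\{X,Y,Z\}$ and $Q_T$ is the corresponding marginal. Define $\Delta(Q_{YZ})$ in the same way from $D(Q_{YZ}\|P_{YZ})$ and the nonempty subsets of $\{Y,Z\}$, and likewise $\Delta(Q_{XZ})$.

\medskip
\begin{definition}[\cite{HoYeung,Ho}]
The set $U^n_{[XYZ]\gamma}$ consists of the triples $(\bx,\by,\bz)$ of length $n$ whose type (empirical distribution) $Q$ satisfies $\Delta(Q)\le\gamma$. The sets $U^n_{[YZ]\gamma}$ and $U^n_{[XZ]\gamma}$ are defined analogously.
\end{definition}
\medskip

Given $\bs\in\calS^n$, we draw $\bX$ according to $\prod_i p(x_i|y_i)$ and write $\hQ$ for the random type of $(\bX,\bs)$. The \emph{worst-case failure probability} is
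\begin{equation}
F_n(\gamma,\eta)=\sup_{\bs\in U^n_{[YZ]\eta}}\Pr\bigl\{(\bX,\bs)\notin U^n_{[XYZ]\gamma}\bigr\},
\end{equation}
where an empty supremum is $0$. It is nondecreasing in $\eta$.

\medskip
\begin{definition}\label{df:ML}
\emph{The Markov lemma holds for $P$} if for every $\gamma>0$ there is $\eta>0$ such that $F_n(\gamma,\eta)\le\gamma$ for all large $n$.
\end{definition}
\medskip

In these terms, \cite[Theorem~1]{Ho} states that \eqref{eq:Ho} implies the Markov lemma.

All distributions below are concentrated on $\Omega$, or on $\calS$ in the case of pairs. We write $Q[f]$ for the mean of $f$ under $Q$, and regard functions on $\calS$ also as functions on $\Omega$. Define
\begin{equation}
w(s)=1-\log p(s),\qquad a(x,s)=-\log p(x|s).
\end{equation}
Thus $w\ge1$ and $a\ge0$. Let $A_s=a(X,s)$ with $X\sim p(\cdot|s)$. Its mean $\bar a(s)=H(X|Y=y)$ is finite, since $P[\bar a]=H(X|Y)<\infty$. Finally, let
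\[
L(Q)=Q[-\log p]=D(Q\|P)+H(Q),
\]
and similarly $L(Q_{YZ})=Q[w]-1$. Then
\begin{equation}\label{eq:L}
L(Q)=L(Q_{YZ})+Q[a],\quad |L(Q)-H(P)|\le\Delta(Q),
\end{equation}
and the inequality also holds for the $YZ$ marginals.

\section{Main Results}
\subsection{The Markov Lemma}\label{se:ML}
For $0<\alpha<1$, let $H_\alpha(s)=\frac1{1-\alpha}\log\sum_xp(x|s)^\alpha$ be the R\'enyi entropy of $p(\cdot|s)$, and let $H_1(s)=\bar a(s)$. Put
\begin{equation}
K_\alpha=\sup_{s\in\calS}\frac{H_\alpha(s)}{w(s)},\qquad 0<\alpha\le1 .
\end{equation}
This is nonincreasing in $\alpha$, and
\[
K_1=\sup_{(y,z)\in\calS}\frac{H(X|Y=y)}{1+\log(1/p(yz))}.
\]

\medskip
\begin{theorem}\label{th:main}
Let $H(P)<\infty$ and $X-Y-Z$. The Markov lemma holds for $P$ if and only if $K_1<\infty$. If $K_1=\infty$, then
\[
\lim_{n\to\infty}F_n(\gamma,\eta)=1\quad\text{for all }\gamma,\eta>0 .
\]
\end{theorem}
\medskip

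Definition~\ref{df:ML} does not require $F_n$ to vanish at fixed tolerances. Whether it does, and how fast, depends on the tails of the $A_s$. For $M>0$, let
\begin{equation}
\tau_M(u)=\sup_{s:\,Mw(s)\le u}\frac{\Pr\{A_s>u\}}{w(s)} .
\end{equation}

\medskip
\begin{theorem}\label{th:poly}
Let $H(P)<\infty$, $X-Y-Z$ and $r\ge0$. The following are equivalent.
\begin{itemize}
\item[a)] For every $\gamma>0$ there is $\eta>0$ with $F_n(\gamma,\eta)=o(n^{-r})$.
\item[b)] $F_n(\gamma,\eta)=o(n^{-r})$ for some $\gamma,\eta>0$.
\item[c)] $K_1<\infty$, and for some $M>0$, $\tau_M(u)=o(u^{-1-r})$ as $u\to\infty$.
\end{itemize}
\end{theorem}
\medskip

The best exponent that can be guaranteed for all large $n$ is
\begin{equation}
E(\gamma)=\lim_{\eta\downarrow0}\,\liminf_{n\to\infty}\,-\frac1n\log F_n(\gamma,\eta).
\end{equation}
Define the critical order
\[
\alpha^*=\inf\{\alpha\in(0,1):K_\alpha<\infty\},
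\]
with $\alpha^*=1$ if the set is empty. We distinguish the distributions for which
\begin{equation}\label{eq:light}
\sup_{(x,s)\in\Omega}a(x,s)/w(s)<\infty .
\end{equation}
They include all distributions on finite alphabets. They have $\alpha^*=0$, because $a\le Cw$ allows $p(\cdot|s)$ at most $2^{Cw(s)}$ atoms. Let
\begin{align}
\Phi(Q,t,h)={}&D(Q\|P)+t-h\nonumber\\
&+\sum_{T\ni X}|H(Q_T)+h-H(P_T)|,
\end{align}
where $T$ runs over $X$, $XY$, $XZ$ and $XYZ$. Call $(Q,t,h)$ \emph{admissible} if
\[
Q_{YZ}=P_{YZ},\quad L(Q)<\infty,\quad t\ge0,\quad 0\le h\le\alpha^*t,
\]
and, in case \eqref{eq:light} holds, $t=0$. With $\inf\emptyset=\infty$, put
\begin{equation}\label{eq:J}
J(\gamma)=\inf_{\substack{(Q,t,h)\text{ admissible}\\ \Phi(Q,t,h)\ge\gamma}}\bigl\{D(Q\|P)+(1-\alpha^*)t\bigr\}.
\end{equation}

\medskip
\begin{theorem}\label{th:exp}
Let $H(P)<\infty$, $X-Y-Z$ and $\gamma>0$.
\begin{itemize}
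\item[a)] $E(\gamma)>0$ if and only if $K_\alpha<\infty$ for some $\alpha\in(0,1)$.
\item[b)] If \eqref{eq:light} fails, then $E(\gamma)=J(\gamma)$.
\item[c)] If \eqref{eq:light} holds, then $J(\gamma)\le E(\gamma)\le\lim_{\gamma'\downarrow\gamma}J(\gamma')$. Hence $E=J$ except possibly at the at most countably many jumps of the monotone function $J$.
\end{itemize}
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] If the supremum in \eqref{eq:Ho} is $C$, then $K_1\le\sqrt C$, so Theorem~\ref{th:main} contains \cite[Theorem~1]{Ho}. Moreover, $u^2\Pr\{A_s>u\}/w(s)$ is at most $C/R$ when $w(s)>R$, and it tends to $0$ for each of the finitely many other $s$. As $R$ is arbitrary, Theorem~\ref{th:poly} gives $F_n=o(1/n)$ for small $\eta$ under \eqref{eq:Ho}.
\item[ii)] In \eqref{eq:J}, $t$ is self-information carried by a vanishing fraction of the positions. A part $h$ of it appears as empirical entropy, and the rest as divergence. A singular term of this kind is known from the extension of Sanov's theorem to unbounded functions of i.i.d.\ samples \cite{LN}. Here its price $1-\alpha^*$ also reflects the worst choice of $\bs$.
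\item[iii)] The negative part of Theorem~\ref{th:main} concerns the worst typical pair, and does not by itself refute any coding theorem. Suppose that $(\bX,\bY)$ is i.i.d.\ with law $P_{XY}$ and $\bZ$ depends on it only through $\bY$. Then $\hQ[a]\to H(X|Y)$ in probability. By Lemma~\ref{lm:reduce} below, for small $\eta$ the probability that $(\bY,\bZ)$ is typical and the triple is not tends to zero, whatever the value of $K_1$.
\end{itemize}

\medskip
\begin{example}
Let $p(y)=2^{-y}$ for $y\ge1$ and let $Z$ be constant, so that $w=1+y$. Given $Y=y$, let $X$ be uniform on $\{1,\dots,2^{d_y}\}$ with probability $\pi_y$, and let $X=0$ otherwise. In each case below, $H(P)<\infty$.

1) Let $\pi_y=1$ and $d_y=y$. Then \eqref{eq:Ho} fails, but $K_\alpha\le1$ for all $\alpha$. The Markov lemma holds with exponential decay.

2) Let $\pi_y=1$ and $d_y=y^2$. Then $K_1=\infty$, so the Markov lemma is false, although $\log p(XYZ)$ has finite moments of all orders. If $Z$ is instead a conditionally independent copy of $X$ given $Y$, then $w=1+y+y^2$ and the lemma holds. Its validity is therefore not determined by $P_{XY}$.

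3) Let $\pi_y=1/y$ and $d_y=y^2$. Then $K_1\le1$. For any $M$, however, taking $u=y^2-1$ gives $u\tau_M(u)\ge(y-1)/y$ for large $y$. The Markov lemma holds, yet $F_n(\gamma,\eta)\not\to0$ for all $\gamma,\eta>0$.

4) Let $\pi_y=2^{-y^2}$ and $d_y=y^2$. Then $\sum_xp(x|y)^\alpha=(1-\pi_y)^\alpha+2^{(1-2\alpha)y^2}$, so $\alpha^*=1/2$. Since $a\le2y^2$, both $L(Q)$ and $\Delta(Q)$ are bounded over all $Q$ with $Q_{YZ}=P_{YZ}$. The usual Sanov expression, which is \eqref{eq:J} restricted to $t=0$, is thus infinite for large $\gamma$. In contrast, the triple $(P,2\gamma/5,\gamma/5)$ shows that $E(\gamma)\le\gamma/5$.
\end{example}
\medskip

The argument of \cite[Corollary~2]{Ho} carries the positive results over to Berger's form of the lemma.

\medskip
\begin{corollary}
Let $H(P)<\infty$ and $X-Y-Z$, and let $(\bX,\bY)$ be i.i.d.\ with law $P_{XY}$. For every $\bz$ for which the conditioning event has positive probability,
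\[
\Pr\bigl\{(\bX,\bz)\notin U^n_{[XZ]\gamma}\,\big|\,(\bY,\bz)\in U^n_{[YZ]\eta}\bigr\}\le F_n(\gamma,\eta).
\]
If $K_1<\infty$, this is at most $\gamma$ for small $\eta$ and large $n$.
\end{corollary}
\begin{IEEEproof}
Data processing gives $\Delta(Q_{XZ})\le\Delta(Q)$. Condition on $\bY=\by$, average over $\by$, and apply Theorem~\ref{th:main}.
\end{IEEEproof}

\subsection{Some Lemmas}\label{se:lemmas}
By Scheff\'e's lemma, pointwise convergence of distributions to a distribution implies convergence in variational distance, and hence convergence of all marginals. Entropy, conditional entropy and mutual information are lower semicontinuous under this convergence. This follows from Fatou's lemma, as each is a sum of nonnegative lower semicontinuous terms. For mutual information, use the terms $q\log(q/q')+(q'-q)\log e$, where $q'$ is the product of the marginals. We need the following consequence.
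\begin{itemize}
\item[$(*)$] If the sum of two such quantities converges to its value at the limit, and this value is finite, then each of the two converges to its value at the limit.
\end{itemize}
Part a) of the next lemma is essentially \cite[Theorem~3]{Ho}. Part b) extends the argument to the case in which some entropy is lost in the limit.

\medskip
\begin{lemma}\label{lm:limit}
Let $Q_k$ and $Q$ be distributions with finite $L$, and let $Q_k\to Q$ pointwise.
\begin{itemize}
\item[a)] If $Q=P$ and $\limsup_kL(Q_k)\le H(P)$, then $\Delta(Q_k)\to0$. The same holds on $\calS$ with $P_{YZ}$ in place of $P$.
\item[b)] Suppose that $\Delta((Q_k)_{YZ})\to0$, $Q_k[a]\to Q[a]+t$ and $H(Q_k)\to H(Q)+h$, with $t,h$ finite. Then $t,h\ge0$, and
\[
D(Q_k\|P)\to D(Q\|P)+t-h,\quad \Delta(Q_k)\to\Phi(Q,t,h).
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
a) We have $\liminf H(Q_k)\ge H(P)$ and $L(Q_k)=D(Q_k\|P)+H(Q_k)$. Hence $D(Q_k\|P)\to0$ and $H(Q_k)\to H(P)$. Now apply $(*)$ to $H(XYZ)=H(T)+H(XYZ|T)$ for each $T$. The proof on $\calS$ is the same.

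b) Fatou's lemma gives $t,h\ge0$, and Pinsker's inequality gives $Q_{YZ}=P_{YZ}$. By \eqref{eq:L}, $L(Q_k)\to L(Q)+t$, which yields the limit of the divergence.

Let $T$ contain $X$. Applying $(*)$ to $H(YZ)=H(YZ|T)+I(YZ;T)$ shows that $H(YZ|T)$ converges, that is,
\[
H(Q_k)-H((Q_k)_T)\to H(Q)-H(Q_T).
\]
Hence $H((Q_k)_T)\to H(Q_T)+h$. The three terms of \eqref{eq:Delta} with $X\notin T$ tend to zero by assumption.
\end{IEEEproof}

\medskip
The next two lemmas say that $w$ measures how much room a letter takes up in a typical sequence.

\medskip
\begin{lemma}\label{lm:avg}
Let $g:\calS\to\mathbb R$ satisfy $|g|\le Cw$ for some constant $C$. For every $\epsilon>0$ there is $\eta>0$ such that $\Delta(Q_{YZ})\le\eta$ implies $|Q[g]-P[g]|\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta((Q_k)_{YZ})\to0$. By Pinsker's inequality, $q_k(s)w(s)\to p(s)w(s)$ for each $s$. By \eqref{eq:L} for the $YZ$ marginals, $Q_k[w]\to P[w]<\infty$. Scheff\'e's lemma gives $\sum_s|q_k(s)-p(s)|w(s)\to0$, and so $Q_k[g]\to P[g]$.
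\end{IEEEproof}

\medskip
\begin{lemma}\label{lm:plant}
For every $\eta>0$ there are $\theta\in(0,1)$ and $n_0$ with the following property. If $n\ge n_0$ and $s_1,\dots,s_m\in\calS$ satisfy $\sum_iw(s_i)\le\theta n$, then some member of $U^n_{[YZ]\eta}$ begins with $s_1,\dots,s_m$.
\end{lemma}
\begin{IEEEproof}
By the strong law of large numbers, there is a sequence $u_1,u_2,\dots$ in $\calS$ along which the types converge pointwise to $P_{YZ}$ and the averages of $w$ converge to $P[w]$.

Suppose that the lemma fails. Then for each $k\ge2$ there are $n_k\ge k$ and a string of length $m_k$ with $\sum_iw(s_i)\le n_k/k$ that has no extension in $U^{n_k}_{[YZ]\eta}$. Append $u_1,\dots,u_{n_k-m_k}$ to this string. Since $m_k\le n_k/k$, the resulting types converge to $P_{YZ}$, and their averages of $w$ converge to $P[w]$. By Lemma~\ref{lm:limit}a), these extensions are typical for large $k$, a contradiction.
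\end{IEEEproof}

\medskip
We now reduce the typicality of the triple to the behavior of the single average $\hQ[a]$. In one direction, \eqref{eq:L} gives
\begin{equation}\label{eq:atyp}
\hQ[a]>H(P)+\gamma\ \Longrightarrow\ \Delta(\hQ)>\gamma .
\end{equation}

\begin{lemma}\label{lm:reduce}
For every $\gamma>0$ there are $\delta,\eta,c>0$ such that, for all large $n$ and all $\bs\in U^n_{[YZ]\eta}$,
\[
\Pr\bigl\{\Delta(\hQ)>\gamma,\ \hQ[a]\le H(X|Y)+\delta\bigr\}\le2^{-cn}.
\]
\end{lemma}
\begin{IEEEproof}
There are a finite set $G\subseteq\Omega$ and $\delta>0$ such that $\Delta(Q)\le\gamma$ whenever
\begin{equation}\label{eq:two}
\max_G|q-p|\le2\delta\quad\text{and}\quad L(Q)\le H(P)+2\delta .
\end{equation}
Otherwise, letting $G$ increase to $\Omega$ and $\delta$ decrease to $0$ would contradict Lemma~\ref{lm:limit}a).

By Pinsker's inequality, we can choose $\eta\le\delta$ such that $|\hat q(s)-p(s)|\le\delta$ for all $s$. Since $H(P)=H(P_{YZ})+H(X|Y)$, \eqref{eq:L} shows that $\hQ[a]\le H(X|Y)+\delta$ implies the second condition in \eqref{eq:two}. Each $\hat q(x,s)$ is an average of $n$ independent indicators, and its mean $\hat q(s)p(x|s)$ is within $\delta$ of $p(x,s)$. By Hoeffding's inequality \cite[Theorem~2.8]{BLM}, the first condition fails with probability at most $2|G|e^{-2n\delta^2}$.
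\end{IEEEproof}

\medskip
The last two lemmas are needed only for Theorem~\ref{th:exp}. The first is a form of the Donsker--Varadhan variational formula (see \cite{DZ}). Let $\calT_\alpha$ be the set of functions $f:\Omega\to\mathbb R$ that equal $(1-\alpha)a$ outside a finite set, and put
\[
\zeta_f(s)=\log\sum_xp(x|s)2^{f(x,s)} .
\]

\begin{lemma}\label{lm:var}
Let $0<\alpha<1$ and $K_\alpha<\infty$. For each $f\in\calT_\alpha$, the ratio $|\zeta_f|/w$ is bounded, and every $Q$ with $L(Q)<\infty$ satisfies
\begin{equation}\label{eq:DV}
Q[f]-Q[\zeta_f]\le D(Q\|P).
\end{equation}
If also $Q_{YZ}=P_{YZ}$, then the supremum of the left side over $f\in\calT_\alpha$ equals $D(Q\|P)$.
\end{lemma}
\begin{IEEEproof}
The function $\zeta_f$ is finite, and it equals $(1-\alpha)H_\alpha(s)$ for all but finitely many $s$. This proves the first claim. Next, $p\,2^{f-\zeta_f}$ is a distribution $P'$ on $\Omega$, and the right side of \eqref{eq:DV} minus the left side is $D(Q\|P')\ge0$.

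Now let $Q_{YZ}=P_{YZ}$, let $\epsilon>0$, and let $G\subseteq\Omega$ be finite. Take $f=\log(q/p+\epsilon)$ on $G$ and $f=(1-\alpha)a$ elsewhere. Then $Q[f]\ge\sum_Gq\log(q/p)$, and this sum tends to $D(Q\|P)$ as $G$ increases to $\Omega$. Also,
\[
\zeta_f(s)\le\log\Bigl(1+\epsilon+\sum_{x:(x,s)\notin G}p(x|s)^\alpha\Bigr).
\]
The right side decreases to $\log(1+\epsilon)$. It is at most $\log(1+\epsilon+2^{K_\alpha w(s)})$, which is $P_{YZ}$-integrable. By dominated convergence, the supremum is at least $D(Q\|P)-\log(1+\epsilon)$. Let $\epsilon\downarrow0$.
\end{IEEEproof}

\medskip
For $s\in\calS$ and integers $b\ge0$, let
\[
\calX(s,b)=\{x:\ b\le a(x,s)<b+1\}.
\]

\begin{lemma}\label{lm:level}
Suppose that \eqref{eq:light} fails. There are $s_k\in\calS$ and integers $b_k\ge1$ such that the sets $\calX_k=\calX(s_k,b_k)$ are finite and nonempty, and
\[
b_k/w(s_k)\to\infty,\qquad b_k^{-1}\log|\calX_k|\to\alpha^* .
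\]
\end{lemma}
\begin{IEEEproof}
Let $N(s,b)=|\calX(s,b)|$, so that $N(s,b)\le2^{b+1}$. Put
\[
\beta=\lim_{M\to\infty}\ \sup_{\substack{(s,b):\ b\ge Mw(s)\\ N(s,b)\ge1}}\frac{\log N(s,b)}{b}.
\]
The index sets are nonempty because \eqref{eq:light} fails, and so $0\le\beta\le1$. It suffices to prove $\beta=\alpha^*$.

If $\alpha<1$ and $K_\alpha<\infty$, then
\[
N(s,b)2^{-\alpha(b+1)}\le\sum_xp(x|s)^\alpha\le2^{K_\alpha w(s)},
\]
which gives $\beta\le\alpha$. Hence $\beta\le\alpha^*$.

Conversely, let $\beta<\alpha'<\alpha<1$. There is $M$ such that $N(s,b)\le2^{\alpha'b}$ whenever $b\ge Mw(s)$. At most $2^{Mw(s)+1}$ letters $x$ have $a(x,s)<Mw(s)+1$. Therefore
\[
\sum_xp(x|s)^\alpha\le2^{Mw(s)+1}+\sum_{b\ge0}2^{(\alpha'-\alpha)b},
\]
so $K_\alpha<\infty$. Hence $\alpha^*\le\beta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}\label{se:p1}
Suppose that $K_1<\infty$. We combine Lemmas~\ref{lm:avg} and \ref{lm:reduce} with the truncation used in \cite[Theorem~III.8]{Jeon}. Fix $\gamma>0$, and take $\delta,\eta,c$ from Lemma~\ref{lm:reduce}. Let $g_M(s)=\bE[(A_s-M)^+]$. Since $P[a]<\infty$, we can fix $M>0$ with $P[g_M]\le\gamma\delta/8$. We have $0\le g_M\le\bar a\le K_1w$. By Lemma~\ref{lm:avg}, after decreasing $\eta$, every $\bs\in U^n_{[YZ]\eta}$ satisfies
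\[
\hQ[g_M]\le\gamma\delta/4,\qquad \hQ[\bar a]\le H(X|Y)+\delta/4 .
\]
These two averages are determined by $\bs$. The first is the mean of $\hQ[(a-M)^+]$, and the second bounds the mean of $\hQ[\min(a,M)]$. The inequalities of Markov and Hoeffding give
\begin{gather*}
\Pr\{\hQ[(a-M)^+]>\delta/2\}\le\gamma/2,\\
\Pr\{\hQ[\min(a,M)]>H(X|Y)+\delta/2\}\le e^{-n\delta^2/(8M^2)}.
\end{gather*}
Outside these two events, $\hQ[a]\le H(X|Y)+\delta$. By Lemma~\ref{lm:reduce},
\[
F_n(\gamma,\eta)\le\gamma/2+e^{-n\delta^2/(8M^2)}+2^{-cn}\le\gamma
\]
for large $n$.

Now suppose that $K_1=\infty$. Fix any $\gamma,\eta>0$, and take $\theta$ from Lemma~\ref{lm:plant}. Choose $s\in\calS$ with
\[
\theta\,\bar a(s)/w(s)>H(P)+\gamma .
\]
For each large $n$, some $\bs\in U^n_{[YZ]\eta}$ begins with $m=\lfloor\theta n/w(s)\rfloor$ copies of $s$. For this sequence,
\[
\hQ[a]\ge\frac1n\sum_{i=1}^ma(X_i,s).
\]
By the weak law of large numbers, the right side tends to $\theta\bar a(s)/w(s)$ in probability. Thus $F_n(\gamma,\eta)\to1$ by \eqref{eq:atyp}. Taking $\gamma<1$ shows that the Markov lemma fails.\hfill$\blacksquare$

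\subsection{Proof of Theorem~\ref{th:poly}}\label{se:p2}
Condition c) is a weighted, uniform analogue of the Baum--Katz tail condition for i.i.d.\ sums \cite{BK}, and its sufficiency is proved by the truncation method of Fuk and Nagaev \cite{FN}. Clearly a) implies b).

\emph{b) implies c).} Theorem~\ref{th:main} gives $K_1<\infty$. Take $\theta$ from Lemma~\ref{lm:plant}, and put $b=H(P)+\gamma$ and $M=2b/\theta$. For large $u$, let $n=\lfloor u/b\rfloor\ge u/(2b)$. If $Mw(s)\le u$, then $w(s)\le\theta n$, so
\[
m=\lfloor\theta n/w(s)\rfloor\ge\theta n/(2w(s)).
\]
Take $\bs\in U^n_{[YZ]\eta}$ beginning with $m$ copies of $s$. If $a(X_i,s)>u$ for some $i\le m$, then $\hQ[a]>b$, and the triple is not typical by \eqref{eq:atyp}. Hence
\[
F_n(\gamma,\eta)\ge1-e^{-m\Pr\{A_s>u\}} .
\]
Rearranging and taking the supremum over $s$ gives
\[
\tau_M(u)\le\frac{2}{\theta n}\ln\frac1{1-F_n(\gamma,\eta)}=o(u^{-1-r}).
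\]

\emph{c) implies a).} Fix $\gamma>0$, and take $\delta,\eta,c$ from Lemma~\ref{lm:reduce}. Choose $R\ge1$ with $M\,P[w\mathbf 1\{w>R\}]\le\delta/8$, and put $C_0=P[w]+1$. By Lemma~\ref{lm:avg}, after decreasing $\eta$, every $\bs\in U^n_{[YZ]\eta}$ satisfies
\begin{gather*}
M\,\hQ[w\mathbf 1\{w>R\}]\le\delta/4,\qquad \hQ[w]\le C_0,\\
\hQ[\bar a]\le H(X|Y)+\delta/4 .
\end{gather*}
All estimates below are uniform over these $\bs$.

Let $B_i=0$ if both $w(s_i)>R$ and $a(X_i,s_i)\le Mw(s_i)$, and let $B_i=a(X_i,s_i)$ otherwise. The $B_i$ are independent and nonnegative, and
\begin{align}
\hQ[a]&\le\frac1n\sum_iB_i+\frac\delta4,\label{eq:B1}\\
\frac1n\sum_i\bE[B_i]&\le H(X|Y)+\frac\delta4 .\label{eq:B2}
\end{align}
Put $\bar\tau(u)=\sup_{u'\ge u}\tau_M(u')$, which is $o(u^{-1-r})$. For $u\ge MR$, the event $B_i>u$ coincides with the event $a(X_i,s_i)>\max(u,Mw(s_i))$. Therefore
\begin{equation}\label{eq:Btail}
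\Pr\{B_i>u\}\le w(s_i)\bar\tau(u),\qquad u\ge MR .
\end{equation}

Let $j=2r+1$, $v=n\delta/(2j)$ and $B_i'=\min(B_i,v)$. For large $n$, \eqref{eq:Btail} gives
\begin{equation}\label{eq:jump}
\Pr\{B_i\ne B_i'\text{ for some }i\}\le C_0n\bar\tau(v)=o(n^{-r}).
\end{equation}
With $\rho=\min(r,1/2)$, it also gives
\begin{align*}
\sigma^2:=\sum_i\bE[(B_i')^2]&\le n(MR)^2+C_0n\int_{MR}^{v}2u\bar\tau(u)\,du\\
&=o(n^{2-\rho}).
\end{align*}
Bennett's inequality \cite[Theorem~2.9]{BLM} applies to independent variables that are at most $v$ and whose second moments sum to $\sigma^2$. It implies that their sum exceeds its mean by $d>0$ or more with probability at most $(e\sigma^2/(dv))^{d/v}$. Taking $d=n\delta/2=jv$, we obtain
\begin{equation}\label{eq:Bennett}
\Pr\Bigl\{\sum_i(B_i'-\bE[B_i'])\ge\frac{n\delta}2\Bigr\}=o(n^{-\rho j})=o(n^{-r}),
\end{equation}
because $\rho j\ge r$. Outside the events in \eqref{eq:jump} and \eqref{eq:Bennett}, the bounds \eqref{eq:B1} and \eqref{eq:B2} give $\hQ[a]\le H(X|Y)+\delta$. Lemma~\ref{lm:reduce} now yields $F_n(\gamma,\eta)=o(n^{-r})$.\hfill$\blacksquare$

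\subsection{Proof of Theorem~\ref{th:exp}}\label{se:p3}
We use two standard devices of large deviation theory \cite{DZ}: local Chernoff bounds on a compact space, and a change of measure.

\smallskip
\emph{Step 1: If $\alpha^*<1$, then $E(\gamma)\ge J(\gamma)$ and $E(\gamma)>0$.}

We may assume that $E=E(\gamma)$ is finite. Since $F_n$ is nondecreasing in $\eta$, there are $n_k\to\infty$ and $\bs^{(k)}\in U^{n_k}_{[YZ]1/k}$ whose random types $\hQ_k$ satisfy
\begin{equation}\label{eq:bad}
\Pr\{\Delta(\hQ_k)>\gamma\}\ge2^{-n_k(E+1/k)} .
\end{equation}
Let $\alpha^*<\alpha<1$ and $f\in\calT_\alpha$. By independence, the mean of $2^{n_k\hQ_k[f]}$ is $2^{n_k\hQ_k[\zeta_f]}$. By Lemmas~\ref{lm:avg} and \ref{lm:var}, $\hQ_k[\zeta_f]\to P[\zeta_f]$. Thus, for each real $u$,
\begin{equation}\label{eq:Chernoff}
\limsup_k\frac1{n_k}\log\Pr\{\hQ_k[f]\ge u\}\le P[\zeta_f]-u .
\end{equation}
Taking $f=(1-\alpha)a$ for one such $\alpha$, we find $\Lambda<\infty$ with $\Pr\{\hQ_k[a]>\Lambda\}\le2^{-n_k(E+1)}$ for large $k$.

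For a distribution $Q'$, write $\xi(Q')=(q',Q'[a])$. The compact metrizable space $[0,1]^\Omega\times[0,\Lambda]$ contains a point $(q,b)$ such that every neighborhood $\mathcal N$ of it satisfies
\begin{equation}\label{eq:point}
\limsup_k\frac1{n_k}\log\Pr\{\Delta(\hQ_k)>\gamma,\ \xi(\hQ_k)\in\mathcal N\}\ge-E .
\end{equation}
Otherwise finitely many neighborhoods violating \eqref{eq:point} would cover the space, and the union bound would contradict \eqref{eq:bad}.

By \eqref{eq:point}, along a subsequence there are possible values $Q_k$ of $\hQ_k$ with $\Delta(Q_k)>\gamma$ and $\xi(Q_k)\to(q,b)$. By \eqref{eq:L}, $L(Q_k)$ is bounded. For each $R>0$, the set $\{-\log p\le R\}$ is finite, and its complement has $Q_k$-mass at most $L(Q_k)/R$. So no mass is lost in the limit, and $q$ defines a distribution $Q$. It has $Q_{YZ}=P_{YZ}$, and $L(Q)<\infty$ by Fatou's lemma.

Put $t=b-Q[a]$. Since $H(Q_k)\le L(Q_k)$, we may pass to a further subsequence along which $H(Q_k)\to H(Q)+h$ for some finite $h$. Lemma~\ref{lm:limit}b) gives $t,h\ge0$ and
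\begin{equation}\label{eq:Phi}
\Phi(Q,t,h)\ge\gamma .
\end{equation}

Now let $\alpha\in(\alpha^*,1)$ and $f\in\calT_\alpha$ be arbitrary. Because $f-(1-\alpha)a$ has finite support, the expression
\[
Q'[f]=Q'[f-(1-\alpha)a]+(1-\alpha)Q'[a]
\]
is a continuous function of $\xi(Q')$. Its value at $(q,b)$ is $Q[f]+(1-\alpha)t$. For any $u$ below this value, the set where the function exceeds $u$ is a neighborhood of $(q,b)$. Comparing \eqref{eq:Chernoff} with \eqref{eq:point}, we get
\[
E\ge Q[f]-P[\zeta_f]+(1-\alpha)t .
\]
Applying \eqref{eq:DV} to $Q_k$ and passing to the limit with Lemma~\ref{lm:limit}b), we also get
\[
D(Q\|P)+t-h\ge Q[f]-P[\zeta_f]+(1-\alpha)t .
\]
In both inequalities, take the supremum over $f$ by Lemma~\ref{lm:var}, and then let $\alpha\downarrow\alpha^*$. The result is
\begin{equation}\label{eq:cost}
E\ge D(Q\|P)+(1-\alpha^*)t,\qquad h\le\alpha^*t .
\end{equation}

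If \eqref{eq:light} holds, say $a\le Cw$, apply Fatou's lemma to $Cw-a$. Since $Q_k[w]\to Q[w]$, it gives $b\le Q[a]$, so $t=0$. In every case, therefore, $(Q,t,h)$ is admissible, and \eqref{eq:Phi} and \eqref{eq:cost} give $E\ge J(\gamma)$. If $E$ were $0$, then \eqref{eq:cost} would force $Q=P$ and $t=h=0$, contrary to \eqref{eq:Phi}.

\smallskip
\emph{Step 2: For any value of $\alpha^*$, every admissible triple with $\Phi(Q,t,h)>\gamma$ satisfies}
\begin{equation}\label{eq:upper}
E(\gamma)\le D(Q\|P)+(1-\alpha^*)t .
\end{equation}

Since $\Phi$ is convex in $h$, we may assume that $h=0$ or $h=\alpha^*t$. We build sequences $\bs^{(k)}$ of length $n_k$ from two blocks. The first block has length $m_k$ and produces $t$ and $h$. The second produces $Q$. Write $\mu_k=m_k/n_k$.

\emph{First block.} If $t=0$, let $m_k=0$ and $n_k=k$, and omit this block. If $t>0$, then \eqref{eq:light} fails. Take $s_k,b_k,\calX_k$ from Lemma~\ref{lm:level}, and let the block consist of $m_k$ copies of $s_k$, with $m_k$ chosen as follows.

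If $h=0$, let $m_k=1$. Suppose that $h=\alpha^*t>0$. The law $p(\cdot|s_k)$ conditioned on $\calX_k$ has all masses at most $2/|\calX_k|$, so its entropy is at least $\log|\calX_k|-1$. As $\calX_k$ is finite, we can choose $m_k$ so large that $m_k$ independent draws from this law have empirical entropy at least $\log|\calX_k|-2$ with probability at least $1/2$.

In both cases put $n_k=\lceil m_kb_k/t\rceil$. Then
\begin{equation}\label{eq:mu}
n_k\to\infty,\qquad\mu_kb_k\to t,\qquad\mu_kw(s_k)\to0,
\end{equation}
and in particular $\mu_k\to0$. Let $\mathcal A_k$ be the event that all outputs $X_i$ in this block lie in $\calX_k$ and, if $h>0$, that their empirical entropy is at least $\log|\calX_k|-2$. Then
\begin{align}
\Pr\{\mathcal A_k\}&\ge\tfrac12\bigl(|\calX_k|2^{-b_k-1}\bigr)^{m_k}\nonumber\\
&=2^{-n_k((1-\alpha^*)t+o(1))}.\label{eq:PA}
\end{align}
On $\mathcal A_k$, the joint type $Q_k'$ of the block satisfies
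\begin{equation}\label{eq:first}
\mu_kQ_k'[a]\to t,\qquad\mu_kH(Q_k')\to h .
\end{equation}
When $t=0$, let $\mathcal A_k$ be the sure event.

\emph{Second block.} Let $\ell_k=n_k-m_k$. The functions $w$, $a$ and $-\log q$ are $Q$-integrable. By the law of large numbers, there are $\epsilon_k\to0$ such that, for large $k$ and with probability at least $1/2$, the type $Q_k''$ of $\ell_k$ independent draws from $Q$ satisfies
\begin{equation}\label{eq:second}
\begin{gathered}
\textstyle\sum_\Omega|q_k''-q|\le\epsilon_k,\\
|Q_k''[g]-Q[g]|\le\epsilon_k\quad\text{for }g\in\{w,a,-\log q\}.
\end{gathered}
\end{equation}
Fix a value of the $\calS$-components of these draws given which \eqref{eq:second} has conditional probability at least $1/2$. This value is the second block of $\bs^{(k)}$.

Let $\mathcal B_k$ be the event \eqref{eq:second} when the outputs in this block are drawn from $p(x|s)$ instead of $q(x|s)$. Since $Q_{YZ}=P_{YZ}$ and $-\log p=w-1+a$, each outcome in $\mathcal B_k$ satisfies
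\[
\prod_i\frac{p(x_i|s_i)}{q(x_i|s_i)}=2^{-\ell_kQ_k''[\log(q/p)]}\ge2^{-\ell_k(D(Q\|P)+3\epsilon_k)},
\]
where the product runs over the block. Hence
\begin{equation}\label{eq:PB}
\Pr\{\mathcal B_k\}\ge2^{-n_k(D(Q\|P)+o(1))}.
\end{equation}
On $\mathcal B_k$ we have $H(Q_k'')\le Q_k''[-\log q]\le H(Q)+\epsilon_k$. By lower semicontinuity, $H(Q_k'')\to H(Q)$.

\emph{The whole sequence.} For each large $k$, choose any outcome in $\mathcal A_k\cap\mathcal B_k$. Its type is $Q_k=\mu_kQ_k'+(1-\mu_k)Q_k''$. By \eqref{eq:mu} and \eqref{eq:second}, $Q_k\to Q$ pointwise and $Q_k[w]\to P[w]$. Lemma~\ref{lm:limit}a) then gives $\Delta((Q_k)_{YZ})\to0$. So for every $\eta>0$, we have $\bs^{(k)}\in U^{n_k}_{[YZ]\eta}$ for large $k$.

By \eqref{eq:first} and \eqref{eq:second}, $Q_k[a]\to Q[a]+t$. The entropy $H(Q_k)$ differs from $\mu_kH(Q_k')+(1-\mu_k)H(Q_k'')$ by at most the binary entropy of $\mu_k$, so $H(Q_k)\to H(Q)+h$. Lemma~\ref{lm:limit}b) gives
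\[
\Delta(Q_k)\to\Phi(Q,t,h)>\gamma .
\]
The outcomes were chosen arbitrarily, so for large $k$ no outcome in $\mathcal A_k\cap\mathcal B_k$ is typical. The two events are independent. Therefore $F_{n_k}(\gamma,\eta)\ge\Pr\{\mathcal A_k\}\Pr\{\mathcal B_k\}$ for every $\eta>0$ and all large $k$, and \eqref{eq:upper} follows from \eqref{eq:PA} and \eqref{eq:PB}.

\smallskip
\emph{Step 3: Completion of the proof.}

Step 2 gives $E(\gamma)\le J(\gamma')$ for all $\gamma'>\gamma$. Since \eqref{eq:light} implies $\alpha^*=0$, this and Step 1 prove c).

Suppose that \eqref{eq:light} fails. Replacing $t$ by $t+\epsilon$ preserves admissibility, raises $\Phi$ by $\epsilon$, and raises the objective in \eqref{eq:J} by at most $\epsilon$. Thus $J(\gamma+\epsilon)\le J(\gamma)+\epsilon$, and so $E(\gamma)\le J(\gamma)$. If $\alpha^*<1$, Step 1 gives equality. If $\alpha^*=1$, the triple $(P,\gamma,0)$ gives $J(\gamma)=0$, and hence $E(\gamma)=0$. This proves b).

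Finally, $E(\gamma)>0$ when $\alpha^*<1$ by Step 1. When $\alpha^*=1$, \eqref{eq:light} fails and $E(\gamma)=0$, as just shown. This proves a).\hfill$\blacksquare$

\section{Conclusion}
For Markov chains of finite entropy on countable alphabets, the Markov lemma for unified typicality holds exactly when $H(X|Y=y)$ is at most a constant multiple of $1+\log(1/p(yz))$. The reason is that a typical pair of sequences may contain any letters whose total weight $w$ is a small fraction of the block length. Comparing the same weight with the tails of the conditional self-information, and with the conditional R\'enyi entropies, decides when the worst-case failure probability decays polynomially and exponentially.

\end{document}
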